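# Almost sure validity of the subsampled double bootstrap under sharp conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The subsampled double bootstrap (SDB) reduces the cost of resampling a time series of length $n$ by drawing blocks of length $L$ from random subsets of length $b$. Existing theory for empirical processes gives consistency in probability under polynomial restrictions on $b$ and $L$. We determine the tuning parameters for which the method works, for VC-type classes under the Doukhan–Massart–Rio mixing condition. Centered at its conditional mean, the SDB is consistent whenever $L\to\infty$ and $L/b\to0$, and almost surely so if also $L=o(n/\log\log n)$. The convergence is uniform in $(b,L)$, so both may be chosen from the data, and none of the three conditions can be relaxed. Centering at the subset mean, as in the original algorithm, multiplies the limiting variance by $1+2nL/(3b^2)$. The original algorithm is therefore consistent only if $b\gg\sqrt{nL}$, a requirement missing from the original theorem.

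Keywords: Absolute regularity, Big data, Block bootstrap, Empirical process

## 1 Introduction

Very long time series are now recorded routinely, and measuring the precision of an estimate can cost far more than computing it. The moving block bootstrap (MBB) of Künsch (1989) and Liu and Singh (1992) processes a series of full length for every resample. The bag of little bootstraps of Kleiner et al. (2014) avoids this by resampling within small subsets. Sengupta, Volgushev and Shao (2016; SVS hereafter) proposed the subsampled double bootstrap, which draws one resample from each of many random subsets.

The main result of SVS [Theorem 6.1 in arXiv:1508.01126] concerns a VC class whose envelope has a moment of order $p>2$. It asserts consistency in probability if $\beta(k)\le k^{-q}$ for some $q>p/(p-2)$ and
$$n^{-1/2}Lb^\gamma=o(n^{-\kappa}),\quad L\to\infty,\quad L=O(b^\rho),\quad n^{1/2}=O(b^{(p-1)\gamma})\tag{1.1}$$
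for some $\kappa,\gamma>0$ and $0<\rho<(p-2)/(2p-2)$. Thus $b$ must grow polynomially in $n$, $L$ must stay below $\sqrt b$, and neither may depend on the data.

Similar restrictions appear in the theory of the MBB, which is the case $b=n$. For VC classes, the closest result is that of Radulović (1996a), which holds in probability for $L=O(n^\rho)$. Bühlmann (1995) treats bracketing classes under exponential mixing, and Radulović (2009) treats disjoint blocks. Almost sure results for distribution functions are due to Bühlmann (1994), who takes $L=O(n^{1/2-\varepsilon})$, and Peligrad (1998). Radulović and Wegkamp (2017) carry such results over to functions of bounded variation. For a scalar mean, Radulović (1996b) reaches $L=o(n)$ in probability. Central limit theorems for the empirical process itself are given by Arcones and Yu (1994), Doukhan, Massart and Rio (1995) and Rio (1998).

In this article we replace (1.1) by sharp conditions and weaken the moment and mixing assumptions to the condition of Doukhan, Massart and Rio (1994). We also strengthen the conclusion to almost sure convergence, uniformly in $b$ and $L$. To our knowledge this is new even for the MBB. For independent data and the ordinary bootstrap, almost sure validity was characterized by Giné and Zinn (1990).

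Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 SDB for time series data

Let $\{X_t\}_{t\in\mathbb Z}$ be strictly stationary, with values in a Polish space and marginal law $P$. Given $X_1,\dots,X_n$ and integers $1\le L\le b\le n$, one iteration of Algorithm 2 in SVS is as follows.

1. Draw $J$ uniformly from $\{0,\dots,n-b\}$. Let $\mathbb P_{J,b}$ be the empirical measure of $X_{J+1},\dots,X_{J+b}$.
2. Draw $s_1,s_2,\dots$ independently and uniformly from $\{0,\dots,b-L\}$. Concatenate the blocks $(X_{J+s_k+1},\dots,X_{J+s_k+L})$ and keep the first $n$ terms. Let $\mathbb P^*$ be their empirical measure.

Write $\mathbb E_*$ for expectation given the data, and $\mathbb E_s$ for expectation given the data and $J$. We study the processes
$$\hat{\mathbb G}_{n,b,L}=\sqrt n(\mathbb P^*-\mathbb P_{J,b}),\qquad \tilde{\mathbb G}_{n,b,L}=\sqrt n(\mathbb P^*-\mathbb E_s\mathbb P^*).$$
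The first is the process of SVS. The second uses the centering that Lahiri (1991) recommended for the MBB. It is no more expensive, because $\mathbb E_s\mathbb P^*$ gives known weights to the $b$ points of the subset.

## 3 Theory for dependent data

Let $\beta(k)$ be the coefficient of absolute regularity between $\sigma(X_t,t\le0)$ and $\sigma(X_t,t\ge k)$, and put $\beta^{-1}(u)=\min\{k\ge1:\beta(k)\le u\}$. Let $\mathcal F$ be a class of Borel functions with Borel envelope $F\ge1$, and put $Q(u)=\inf\{x:P(F>x)\le u\}$. We assume the following.

**(F)** Every member of $\mathcal F$ is the pointwise limit of a sequence from a fixed countable subclass. There are constants $A_0,v$ such that, for every finitely supported $\mu$ and $0<\varepsilon\le1$, the class is covered by $(A_0/\varepsilon)^v$ balls of radius $\varepsilon\|F\|_{L^2(\mu)}$ in $L^2(\mu)$.

**(M)** $\int_0^1\beta^{-1}(u)Q(u)^2\,du<\infty$.

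The covering bound holds for all VC classes [van der Vaart and Wellner (1996), Theorem 2.6.7]. Condition (M) holds if $PF^p<\infty$ and $\sum_k k^{2/(p-2)}\beta(k)<\infty$, and hence under the assumptions of SVS. It reduces to $\sum_k\beta(k)<\infty$ for bounded classes and to $PF^2<\infty$ for finitely dependent series. Doukhan, Massart and Rio (1994) show that, for polynomial mixing rates, it cannot be weakened even in the scalar central limit theorem.

Let $\mathbb G$ be the centered Gaussian process with covariance $\sum_{t\in\mathbb Z}\operatorname{cov}(f(X_0),g(X_t))$. For a resampled process $Z$, put
$$d(Z)=\sup_{h\in\mathrm{BL}_1}|\mathbb E_*h(Z)-\mathbb Eh(\mathbb G)|,$$
where $\mathrm{BL}_1$ consists of the 1-Lipschitz maps $\ell^\infty(\mathcal F)\to[-1,1]$.

**Theorem 3.1.** *Assume (F) and (M). Then the empirical process $\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight version of $\mathbb G$. Let $\lambda_n\to\infty$, and let $\Gamma_n$ be any nonempty set of pairs $(b,L)$ with $b\le n$ and $\lambda_n\le L\le b/\lambda_n$.*

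*(a) $\max_{(b,L)\in\Gamma_n}d(\tilde{\mathbb G}_{n,b,L})\to0$ in probability.*

*(b) If $\max_{\Gamma_n}L=o(n/\log\log n)$, this convergence holds almost surely.*

*(c) If $\max_{\Gamma_n}nL/b^2\to0$, then (a) and (b) also hold for $\hat{\mathbb G}_{n,b,L}$.*

In (a) and (b) the subset size may grow arbitrarily slowly, and no regularity in $n$ is needed. Since the maximum is over all of $\Gamma_n$, any data-driven choice from $\Gamma_n$ is covered. For $b=n$, the condition in (c) is automatic. The next result shows that in general it is necessary.

**Theorem 3.2.** *Assume (F) and (M). Let $b=b_n$ and $L=L_n$ satisfy $L\to\infty$ and $L/b\to0$, and put $\tau_n=nL/b^2$. Then*
$$d\big((1+2\tau_n/3)^{-1/2}\,\hat{\mathbb G}_{n,b,L}\big)\to0\quad\text{in probability}.$$
*Hence, unless $\mathbb G\equiv0$, we have $d(\hat{\mathbb G}_{n,b,L})\to0$ in probability if and only if $\tau_n\to0$.*

**Remark 3.1.** Condition (1.1) does not imply $\tau_n\to0$. Take i.i.d. standard normal data, the single function $f(x)=x$, $b\sim n^{1/2}$ and $L\sim n^{1/10}$. Then (1.1) holds with $p=4$, $\gamma=1/3$ and $\rho=\kappa=1/5$, while $\tau_n\to\infty$. So the theorem of SVS needs the extra hypothesis $\tau_n\to0$.

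Their proof treats blocks that do not wrap around the subset as equivalent to blocks that do. The resulting edge bias is negligible when $b=n$, but not when it is computed from $b$ points and multiplied by $\sqrt n$. For their simulation setting $n=10^5$, $b=5000$, $L=50$, the factor $1+2\tau_n/3$ is about $1.13$.

The remaining conditions of Theorem 3.1 are also sharp.

**Theorem 3.3.** *In (a) and (b), let $\mathcal F=\{x\mapsto x\}$, let $Z_t$ be i.i.d. standard normal, and put $d_n=d(\tilde{\mathbb G}_{n,b_n,L_n})$.*

*(a) Suppose that $d_n\to0$ in probability. If $X_t=Z_t$, then $L_n/b_n\to0$. If $X_t=Z_t+Z_{t-1}$, then $L_n\to\infty$.*

*(b) If $X_t=Z_t$, $L_n/b_n\to0$ and $\liminf L_n(\log\log n)/n>0$, then $\limsup d_n>0$ almost surely.*

*(c) There are a stationary series with exponentially decaying strong mixing coefficients and a countable VC class of sets for which $\sup_{\mathcal F}|\mathbb G_n|$ is not bounded in probability.*

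Part (c) shows that absolute regularity cannot be replaced by strong mixing. The situation differs under bracketing conditions, where geometric strong mixing is enough [Dedecker et al. (2026)].

The proof of Theorem 3.1 avoids the restrictions (1.1) by introducing an auxiliary norm on measures. Rademacher sums of arbitrary measures are controlled by this norm, and normalized block sums are bounded in it in mean square. This reduces the problem to one almost sure statement about the norms of blocks, which we prove for all block lengths at once.

## 4 Discussion

In practice, Theorems 3.1 and 3.2 offer two repairs of the original algorithm when $b$ is small. One may center at $\mathbb E_s\mathbb P^*$, or divide the process by $(1+2\tau_n/3)^{1/2}$. We have justified the first almost surely and uniformly in the tuning parameters. The second is justified only in probability and along deterministic sequences.

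Condition (F) uses pointwise measurability, a somewhat stronger convention than the permissibility used by SVS. Our argument also needs polynomial covering numbers, and we do not know whether a finite uniform entropy integral suffices. We obtain no rates of convergence, so the optimal choice of $b$ and $L$ remains open.

## 5 Appendix: Proofs of theoretical results

### 5.1 Proof of Theorem 3.1

All processes involved vanish on constants. Replacing $f$ by $f-Pf$ and $F$ by $F+PF$, and adjoining the zero function, we may assume that $Pf=0$ on $\mathcal F$ and $0\in\mathcal F$. This preserves (F) and (M). The processes are continuous under pointwise limits in $\mathcal F$, so we may take $\mathcal F$ countable. The suprema below, and $d$, are then measurable. As usual, the covering bound extends to every finite measure under which $F$ is square integrable.

Intervals are intervals of integers, and a dyadic number is a power of two. Put $S_A=\sum_{t\in A}\delta_{X_t}$ and $\|\mu\|_{\mathcal C}=\sup_{g\in\mathcal C}|\mu(g)|$. The $\epsilon_i$ are independent random signs. The positive constants $C,a$ do not depend on sample sizes or block lengths.

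We use symmetrization, contraction, and the inequalities of Lévy, Dudley and Hoeffding, together with the following results. In (T2) and (T3) the norm is a supremum over countably many coordinates $h$ [pass to the limit from finitely many].

* **(T1)** [Berbee (1979)] Stretches of the series separated by gaps of length at least $q$ can be replaced, on an enlarged space, by independent stretches with the same laws. Each differs from its original with probability at most $\beta(q)$.
* **(T2)** [Hoffmann-Jørgensen; Ledoux and Talagrand (1991), Proposition 6.7] If the $Y_i$ are independent, $\|Y_i\|\le y$ and $Z=\max_j\|\sum_{i\le j}Y_i\|$, then $\mathbb P(Z>3t+y)\le\mathbb P(Z>t)^2$.
* **(T3)** [Einmahl and Li (2008), Theorem 4 in the arXiv version] If the $Y_i$ are independent and centered, and $\sup_h\sum_i\mathbb EY_i(h)^2\le w$, then
$$\mathbb P\Big(\Big\|\sum Y_i\Big\|>2\mathbb E\Big\|\sum Y_i\Big\|+t\Big)\le e^{-t^2/(3w)}+Ct^{-3}\sum\mathbb E\|Y_i\|^3.$$
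* **(T4)** [Doukhan, Massart and Rio (1994)] Under (M), if $Pg=0$ and $|g|\le CF$, then $x\mapsto m^{-1/2}S_{(0,mx]}(g)$ converges weakly to $\sigma(g)W$. Here $W$ is a Brownian motion and $\sigma(g)^2=\sum_t\operatorname{cov}(g(X_0),g(X_t))$.

Following Viennet (1997), let $\bar P$ be the sum of $P$ and of the two marginals of $|P_{(X_0,X_k)}-P\otimes P|$ over all $k\ge1$. Each such marginal has $P$-density at most 2 and mass at most $2\beta(k)$. Hence $\bar PF^2<\infty$ by (M). The inequality $2|xy|\le x^2+y^2$ gives
$$\operatorname{Var}\Big(\sum_th_t(X_t)\Big)\le\sum_t\bar Ph_t^2.\tag{5.1}$$
Call an array $h=(h_t)$ *admissible* if $Ph_t=0$ and $|h_t|\le F$ for all $t$.

The first two lemmas adapt the blocking method of Doukhan, Massart and Rio (1995) and Rio (2017, Chapter 6).

**Lemma 5.1.** *There is a nonincreasing integrable function $c$ on $(0,\infty)$ with the following property. For each $m$ and $r>0$ there are a partition of $(0,m]$ into consecutive blocks $B$, and copies $X_B^\circ$ of $X_B$, such that blocks of the same parity are independent and*
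$$\mathcal E:=\sum_t\{F(X_t)+F(X_t^\circ)\}1\{X_t\ne X_t^\circ\}+\sum_BF_B1\{F_B>r\}$$
*satisfies $\mathbb E\mathcal E\le mc(r)$. Here $F_B=\sum_{t\in B}F(X_t^\circ)$.*

*Proof.* Put $c(r)=4\int_0^1Q\,1\{\beta^{-1}Q>r/2\}\,du$, which is integrable by (M). Then $c(r)=4\int_0^{u_0}Q$, where $u_0=\inf\{u:\beta^{-1}(u)Q(u)\le r/2\}\wedge1$. If $u_0=1$, use blocks of length one.

Otherwise use blocks of length $q=\beta^{-1}(u_0)$, taking right limits if $u_0=0$. Then $\beta(q)\le u_0$ and $qQ(u_0)\le r/2$. By (T1), the first sum has mean at most $2m\int_0^{u_0}Q$. The same bound holds for the second, because $F_B1\{F_B>r\}\le2\sum_{t\in B}(F(X_t^\circ)-Q(u_0))_+$. $\square$

Note that $rc(r)\le2\int_{r/2}^\infty c$, so $rc(r)$ is bounded and tends to zero as $r\to\infty$.

**Lemma 5.2.** *For a countable family of admissible arrays, put*
$$Z=\max_{j\le m}\sup_h\Big|\sum_{t=1}^jh_t(X_t)\Big|,\qquad z=\max_{A\subset(0,m]}\mathbb E\sup_h\Big|\sum_{t\in A}h_t(X_t)\Big|.$$
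*After replacing $c$ by $c(\cdot/82)$, we have $\mathbb EZ^2\le C(z^2+m)$ and, for all $y>0$,*
$$\mathbb P(Z>y)\le C\{(z+\sqrt m)^8y^{-8}+mc(y)/y\},\tag{5.2}$$
$$\mathbb EZ^21\{Z>y\}\le C\Big\{(z+\sqrt m)^8y^{-6}+m\int_{y/2}^\infty c\Big\}.\tag{5.3}$$

*Proof.* Let $y\ge\sqrt m$ and apply Lemma 5.1 with $r=y$, so that $\mathbb E\mathcal E\le C\sqrt m$. Put $Y_B(h)=\sum_{t\in B}h_t(X_t^\circ)$. Let $Z_0$ and $Z_1$ be the maximal norms of the partial sums of $Y_B1\{F_B\le y\}$ over even and odd blocks. Then $Z\le Z_0+Z_1+y+\mathcal E$.

The $Y_B$ are centered, so symmetrization and Lévy's inequality give $\mathbb EZ_i\le8z+9\mathbb E\mathcal E$. Three applications of (T2) give $\mathbb P(Z_i>40y)\le(\mathbb EZ_i/y)^8$. With Markov's inequality for $\mathcal E$, this bounds $\mathbb P(Z>82y)$ as required. For smaller arguments (5.2) is trivial. The other claims follow by integration. $\square$

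We now define the auxiliary norm. Put
$$\mathcal D(\delta)=\{f-g:f,g\in\mathcal F,\ \bar P(f-g)^2<\delta^2\},\qquad\delta_k=2\cdot16^{-k}(\bar PF^2)^{1/2}.$$
Let $\mathcal G_k$ consist of the functions $g$ in the absolutely convex hull of $\mathcal D(\delta_k)$ that satisfy $|g|\le16^{-k}F$. For a finitely supported signed measure $\mu$, set
$$\|\mu\|_\star=\sup_{k\ge0}2^k\|\mu\|_{\mathcal G_k}.$$
Each $\mathcal G_k$ is separable for the norm $\|g\|_F=\sup|g|/F$. Hence $\|\cdot\|_\star$ is a supremum over countably many centered functions with envelope $F$. Since $\mathcal F\subset\mathcal G_0$, we have $\|\mu\|_{\mathcal F}\le\|\mu\|_\star\le|\mu|(F)$.

**Lemma 5.3.** *Let $\mu_1,\dots,\mu_N$ be finitely supported signed measures, $\mathcal D\subset\mathcal F-\mathcal F$ and $\Lambda\ge1$. Put $\hat\sigma^2=\sup_{g\in\mathcal D}\sum_i\mu_i(g)^2$ and $\Xi^2=\sum_i\|\mu_i\|_\star^2$. Then*
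$$\mathbb E\Big\|\sum_i\epsilon_i\mu_i\Big\|_{\mathcal D}\le C(\Lambda^{1/2}\hat\sigma+2^{-\Lambda}\Xi).$$

*Proof.* Fix $k$ and a finite set $\mathcal F'\subset\mathcal F$. Let $\mathcal D'=(\mathcal F'-\mathcal F')\cap\mathcal D(\delta_k)$, and let $p$ be the gauge of its absolutely convex hull. On the finite-dimensional span of $\mathcal D'$,
$$|\mu_i(g)|\le2^{-k}\|\mu_i\|_\star\max\{p(g),16^k\|g\|_F\}.$$
By the Hahn–Banach theorem, $\mu_i=\mu_i'+\nu_i$ on this span, with
$$|\mu_i'(g)|\le2^{-k}\|\mu_i\|_\star\,p(g),\qquad|\nu_i(g)|\le8^k\|\mu_i\|_\star\|g\|_F.$$
The dual unit ball of $\|\cdot\|_F$ is the closed absolutely convex hull of the functionals $\delta_x/F(x)$. In finite dimensions this closure lies in twice the hull. So $\nu_i$ is represented by a finitely supported measure with $|\nu_i|(F)\le2\cdot8^k\|\mu_i\|_\star$.

Define the measure $\bar\nu=\sum_i|\nu_i|(F)\,F^{-1}|\nu_i|$. Then $\sum_i\nu_i(g)^2\le\bar\nu(g^2)$ by Cauchy–Schwarz, and $\bar\nu(F^2)\le4\cdot64^k\Xi^2$. Apply (F) to both $\bar P$ and $\bar\nu$. This splits $\mathcal F'$ into at most $(C16^k)^{2v}$ cells of $L^2(\bar P)$-diameter less than $\delta_k$ and $L^2(\bar\nu)$-diameter at most $2^{-k}\Xi$. Within a cell,
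$$\Big(\sum_i\mu_i(f-g)^2\Big)^{1/2}\le2^{1-k}\Xi.$$

As $\mathcal F'$ and $k$ are arbitrary, the entropy of $\mathcal D$ at radius $x$ in this metric is at most $C\log(e+\Xi/x)$. Split Dudley's integral over $(0,\hat\sigma)$ at $4^{-\Lambda}\Xi$ to finish the proof. $\square$

**Lemma 5.4.** *We have $\mathbb E\|S_A\|_\star^2\le Cm$ for all $A\subset(0,m]$. Moreover,*
$$\lim_{\delta\to0}\limsup_{m\to\infty}m^{-1/2}\,\mathbb E\max_{I\subset(0,m]}\|S_I\|_{\mathcal D(\delta)}=0,\tag{5.4}$$
*where $I$ ranges over intervals.*

*Proof.* Let $\Theta$ be the maximum of $\mathbb E\|S_A\|_\star^2/m'$ over $m'\le m$ and $A\subset(0,m']$. It is finite. Apply Lemma 5.1 and put $\mu_B=1\{F_B\le r\}\sum_{t\in A\cap B}\delta_{X_t^\circ}$. Summing over one parity, let $\Delta=\mathbb E\|\sum_B\epsilon_B\mu_B\|_{\mathcal D(\delta)}$.

We use the self-bounding argument familiar from local maximal inequalities [see van der Vaart and Wellner (2011)]. By (5.1), symmetrization and contraction,
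$$\mathbb E\sup_{g\in\mathcal D(\delta)}\sum_B\mu_B(g)^2\le m\delta^2+Cr\Delta.$$
Also $\sum_B\mathbb E\|\mu_B\|_\star^2\le\Theta m$. Insert these bounds into Lemma 5.3 and solve for $\Delta$ to get
$$\Delta\le C(\Lambda^{1/2}\delta\sqrt m+\Lambda r+2^{-\Lambda}\sqrt{\Theta m}).$$

Let $\mathcal C$ be a subset of the absolutely convex hull of $\mathcal D(\delta)$ with envelope $\kappa F$, where $\kappa\le2$. Apply symmetrization and Lévy's inequality to the untruncated coupled blocks. Coupling and truncation cost at most $C\kappa\mathbb E\mathcal E$, and an incomplete block costs at most a further $2r$. Thus
$$\mathbb E\max_{j\le m}\|S_{A\cap(0,j]}\|_{\mathcal C}\le C\{\Lambda^{1/2}\delta\sqrt m+\Lambda r+2^{-\Lambda}\sqrt{\Theta m}+\kappa mc(r)\}.\tag{5.5}$$

Take $\mathcal C=\mathcal G_k$, $\delta=\delta_k$, $\kappa=16^{-k}$, $r=4^{-k}\sqrt m$ and $\Lambda=2k+\log_2(2+\Theta)$. The right side of (5.5) is then at most $C4^{-k}\Lambda\sqrt m$. Multiplying by $2^k$ and summing over $k$ gives $\mathbb E\|S_A\|_\star\le C\sqrt m\log(2+\Theta)$.

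The same holds for every $m'\le m$, so Lemma 5.2 yields $\Theta\le C\log^2(2+\Theta)$. Hence $\Theta\le C$.

For (5.4), take $\mathcal C=\mathcal D(\delta)$ and $r=\varepsilon\sqrt m$ in (5.5). Let $m\to\infty$, then $\delta,\varepsilon\to0$, and finally $\Lambda\to\infty$. $\square$

The class $\mathcal F$ is totally bounded in $L^2(\bar P)$, so (5.4) and (T4) give the weak convergence of $\mathbb G_n$.

For an interval $I$, let $\zeta_I(A)=\max_{I'\subset I}\|S_{A\cap I'}\|_\star$, the maximum being over subintervals, and write $\zeta_I=\zeta_I(\mathbb Z)$. By Lemma 5.4 and (5.3),
$$\text{the variables }\zeta_I(A)^2/|I|\text{ are uniformly integrable over all }I\text{ and }A.\tag{5.6}$$

The next two lemmas treat all block lengths simultaneously. In both, $m=2^k$, and $\pi_k$ denotes a summable sequence. Constants and $\pi_k$ may depend on $\eta$ and $T$ but not on $N_0$. For dyadic $\ell\le m$, let $\mathcal I_\ell$ be the partition of $(0,m]$ into intervals of length $\ell$.

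**Lemma 5.5.** *For each $\eta>0$ there is $M$ such that, for all $N_0\ge1$,*
$$\mathbb P\Big(\sum_{I\in\mathcal I_\ell}\zeta_I^21\{\zeta_I>M\sqrt\ell\}>\eta m\ \text{ for some dyadic }\ell\le m/N_0\Big)\le\pi_k+Ce^{-aN_0}.$$

*Proof.* Put $N=m/\ell$ and $\varepsilon=\sqrt\eta/23$. For $\theta\in(0,1)$ and an array $x=(x_t)$ of measures, define the seminorm
$$\|x\|_\ell=\max_{\mathcal A\subset\mathcal I_\ell,\ |\mathcal A|\le\theta N}\Big(\sum_{I\in\mathcal A}\max_{I'\subset I}\Big\|\sum_{t\in I'}x_t\Big\|_\star^2\Big)^{1/2}.$$
By duality in $\ell^2$, this is the supremum of $|\sum_tx_t(h_t)|$ over a countable family of admissible arrays with $\sum_t\bar Ph_t^2\le\ell\bar PF^2$. By (5.6) we can fix $\theta$ so small that
$$\mathbb E\|(1_A(t)\delta_{X_t})_t\|_\ell\le\varepsilon\sqrt m\quad\text{for all }A,\ell,m.\tag{5.7}$$

We may assume that $k$ is large and $N_0\ge1/\theta$. It suffices to prove that $\|(\delta_{X_t})_t\|_\ell^2\le\eta m$ for all relevant $\ell$, outside an event of the stated probability. Indeed, if $M^2=2\eta/\theta$, fewer than $\lfloor\theta N\rfloor$ intervals can then satisfy $\zeta_I>M\sqrt\ell$, and the lemma follows.

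*Step 1: coupling.* Let $q=2^{\lceil2k/3\rceil}$. Apply (T1) to the even and to the odd blocks $B\in\mathcal I_q$. Since $Q\ge1$, (M) gives $\int_0^{\beta(q)}Q\le C/q$. So the coupling error, that is, the first sum in $\mathcal E$, has mean $O(m^{1/3})$. It exceeds $\varepsilon\sqrt m$ with probability $O(m^{-1/6})$.

From now on, sums over $B$ run over one parity. The arrays $Y_B=(1_B(t)\delta_{X_t^\circ})_t$ are independent and centered. By (5.7), $\mathbb E\|\sum_BY_B\|_\ell\le2\varepsilon\sqrt m$.

*Step 2: a size for each block that does not depend on $\ell$.* With $\zeta^\circ$ computed from $X^\circ$, put
$$V_B^2=\max_{\text{dyadic }\ell'\le q}\ \sum_{I\in\mathcal I_{\ell'},\,I\subset B}(\zeta_I^\circ)^2.$$
Then $\|Y_B\|_\ell\le V_B$ for every $\ell$. The variable $V_B$ is again a supremum over admissible arrays. Bounding the maximum by a sum and using (5.6), we see that Lemma 5.2 applies to it with $z\le C(q\log q)^{1/2}$.

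Put $\omega(y)=y^{-1}\int_0^yxc(x)\,dx+y^{-1/20}$. Since $c$ is integrable, $\omega$ is bounded on $[1,\infty)$ and $\sum_{i\ge0}\omega(2^{i/8})<\infty$. As $q\asymp m^{2/3}$, (5.2) and (5.3) give
$$\mathbb E\min(V_B,y)^3\le Cqy\,\omega(y)\quad(m^{3/8}\le y\le m^{1/2}),\qquad\mathbb EV_B^21\{V_B>m^{3/8}\}=o(q).\tag{5.8}$$

Let $D=\sum_BV_B^21\{V_B>m^{3/8}\}$, so that $\mathbb ED=o(m)$. By (5.8), some $V_B$ exceeds $\sqrt m$ with probability at most $C\omega(\sqrt m)$. The part of $D$ coming from $V_B\le\sqrt m$ has variance at most $Cm^2\omega(\sqrt m)$. Hence
$$\mathbb P(D>\varepsilon^2m)\le C\omega(\sqrt m).$$
This exceptional event is the same for all $\ell$.

*Step 3: large blocks.* Fix $\ell$ and put $y=\sqrt m\,N^{-1/8}\in[m^{3/8},m^{1/2}]$. Call $B$ large if $V_B>y$, and let $R=\|\sum_{B\text{ large}}Y_B\|_\ell$. If $\ell\le q$, then $R^2\le D$. If $\ell>q$, then
$$R^2\le\sum_{I\in\mathcal I_\ell}\Big(\sum_{B\subset I}V_B1\{V_B>y\}\Big)^2.$$
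The right side is at most $D$ unless two large blocks lie in the same $I$. By independence and (5.8), this has probability at most
$$N\{(\ell/q)\mathbb P(V_B>y)\}^2\le CN^{-1/2}\omega(y)^2.$$
Expanding the square and using (5.8) also gives $\mathbb ER^2\le\mathbb ED+o(1)N\ell^2/y^2=o(m)$, uniformly in $\ell$. So we may assume $\mathbb ER\le\varepsilon\sqrt m$.

*Step 4: small blocks.* Let $\Sigma=\sum_BY_B1\{V_B\le y\}$. By Steps 1 and 3, $\|\mathbb E\Sigma\|_\ell\le\varepsilon\sqrt m$ and $\mathbb E\|\Sigma-\mathbb E\Sigma\|_\ell\le4\varepsilon\sqrt m$. By (5.1) we may take $w=\ell\bar PF^2$ in (T3). With (5.8), this gives
$$\mathbb P(\|\Sigma\|_\ell>10\varepsilon\sqrt m)\le e^{-aN}+CN^{-1/8}\omega(y).$$

Outside the exceptional events, the two parities and the coupling error contribute at most $23\varepsilon\sqrt m=\sqrt{\eta m}$ in total. It remains to sum the probabilities over $N=2^j\ge N_0$. The exponential terms add up to at most $Ce^{-aN_0}$. The other terms are summable in $k$, because
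$$\sum_k\sum_{j=0}^k2^{-j/8}\omega(2^{(4k-j)/8})\le C\sum_{i\ge0}\omega(2^{i/8})<\infty.\qquad\square$$

**Lemma 5.6.** *Fix an integer $T$ and $\eta>0$. For dyadic $\ell$, let $\Phi_{u,\ell}=\varphi_\ell(X_{u+1},\dots,X_{u+T\ell})$ take values in $[0,2]$. Then*
$$\mathbb P\Big(\frac1m\sum_{u=0}^{m-1}\Phi_{u,\ell}>\mathbb E\Phi_{0,\ell}+\eta\ \text{ for some dyadic }\ell\le m/N_0\Big)\le\pi_k+Ce^{-aN_0}.$$

*Proof.* We may assume $N_0\ge T$. Group the indices $u$ into runs of length $q=\max(T\ell,\lceil m^{3/4}\rceil)$. Runs whose numbers agree modulo 3 depend on stretches separated by at least $q$. By (T1) and Hoeffding's inequality, the probability for one $\ell$ is at most $3e^{-am/q}+2(m/q)\beta(q)$. Sum over $\ell$, using $\beta(q)\le C/q$. $\square$

**Proof of (a) and (b).** We apply Lemmas 5.5 and 5.6 to countably many choices of $\eta$, $T$ and $\varphi_\ell$. Let $m\in[n,2n)$ and $\ell\in[L,2L)$ be dyadic.

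Under the assumption of (b), we can take $N_0=N_0(k)$ with $N_0/\log k\to\infty$. By the Borel–Cantelli lemma, almost surely each type of exceptional event occurs only finitely often. For (a), take $N_0=\lambda_n/2$. Every subsequence then has a further subsequence along which the same conclusion holds.

It therefore suffices to fix such a realization and an arbitrary sequence $(b,L)\in\Gamma_n$, and to show that $d(\tilde{\mathbb G}_{n,b,L})\to0$. Only $J$ and the $s_k$ are now random.

For $0\le u\le n-L$, put
$$\xi_u=L^{-1/2}\zeta_{(u,u+L]},\qquad\chi_u(\delta)=L^{-1/2}\max_{I\subset(u,u+L]}\|S_I\|_{\mathcal D(\delta)}\le2\xi_u.$$
Each window $(u,u+L]$ meets at most two members of $\mathcal I_\ell$, and each member meets at most $2\ell$ windows. Thus Lemma 5.5 gives
$$\lim_{M\to\infty}\limsup_n\frac1n\sum_u\xi_u^21\{\xi_u>M\}=0,\qquad\max_u\xi_u=o(\sqrt{n/L}).\tag{5.9}$$
Apply Lemma 5.6 to $\Phi_{u,\ell}=\min\{1,\ell^{-1/2}\max_{I\subset(u,u+\ell]}\|S_I\|_{\mathcal D(\delta)}\}$. Together with (5.4) and (5.9), this gives
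$$\lim_{\delta\to0}\limsup_n\frac1n\sum_u\chi_u(\delta)^2=0.\tag{5.10}$$

The starting point $U=J+s_1$ takes each value with probability at most $1/\max(n-b+1,b-L+1)\le4/n$. So (5.9) and (5.10) control expectations of $\xi_U$ and $\chi_U$. By (5.9), the incomplete last block contributes $o(1)$ to $\tilde{\mathbb G}$, uniformly over $\mathcal F$. The rest is a sum of $K=\lfloor n/L\rfloor$ centered terms that are i.i.d. given $J$.

*Equicontinuity.* Symmetrization given $J$, Lemma 5.3 and Jensen's inequality yield
$$\mathbb E_*\|\tilde{\mathbb G}_{n,b,L}\|_{\mathcal D(\delta)}\le C\Lambda^{1/2}\{\mathbb E_*\chi_U(\delta)^2\}^{1/2}+C2^{-\Lambda}\{\mathbb E_*\xi_U^2\}^{1/2}+o(1).$$
This tends to zero as $n\to\infty$, then $\delta\to0$, then $\Lambda\to\infty$.

*Marginals.* Let $g$ be a rational linear combination of members of $\mathcal F$, and put $\sigma=\sigma(g)$. Let $Y_{u,L}=L^{-1/2}S_{(u,u+L]}(g)$, and let $\nu_J$ be the law of $Y_{U,L}$ given $J$. For $\phi$ in a countable convergence-determining class of 1-Lipschitz maps $\mathbb R\to[-1,1]$, put $\bar\phi=\mathbb E\phi(\sigma W_1)$ and
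$$\Phi_{u,\ell}=\max_{\ell/2<L'\le\ell}\Big|\frac1{T\ell}\sum_{j=u}^{u+T\ell-1}\phi(Y_{j,L'})-\bar\phi\Big|.$$
By (T4), as $\ell\to\infty$,
$$\mathbb E\Phi_{0,\ell}\to\mathbb E\sup_{1/2\le x\le1}\Big|\frac1T\int_0^T\phi\Big(\sigma\frac{W_{t+x}-W_t}{\sqrt x}\Big)dt-\bar\phi\Big|.$$
The integrand is a bounded, stationary, 1-dependent process in $C[1/2,1]$. By the law of large numbers in that space, the limit tends to zero as $T\to\infty$.

Shifting $s_1$ by less than $T\ell$ changes its law by at most $T\ell/(b-L+1)$ in total variation. Hence
$$|\nu_J\phi-\bar\phi|\le\mathbb E_s\Phi_{U,\ell}+\frac{2T\ell}{b-L+1}.$$
Lemma 5.6, with $T+1$ in place of $T$, now gives $\mathbb E_*|\nu_J\phi-\bar\phi|\to0$. Since $|Y_{u,L}|\le C\xi_u$, (5.9) upgrades this to
$$\mathcal W_2(\nu_J,\mathcal N(0,\sigma^2))\to0\quad\text{in probability over }J,\tag{5.11}$$
where $\mathcal W_2$ is the quadratic Wasserstein distance.

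Neither centering nor passing to a normalized sum of independent copies increases the $\mathcal W_2$ distance to a centered normal law [Bickel and Freedman (1981), Section 8]. As $KL/n\to1$, the law of $\tilde{\mathbb G}_{n,b,L}(g)$ given $J$ tends to $\mathcal N(0,\sigma^2)$ in probability over $J$.

The Cramér–Wold device gives convergence of the finite-dimensional laws. With equicontinuity, this proves weak convergence to $\mathbb G$, and hence $d(\tilde{\mathbb G}_{n,b,L})\to0$.

**Proof of (c).** Put $\tau=nL/b^2$, $\bar S_J=\mathbb E_sS_{(U,U+L]}$ and
$$H_J=L^{-3/2}\sum_{i=1}^{L-1}\big(S_{(J,J+i]}+S_{(J+b-i,J+b]}\big).$$
Counting how many blocks contain each observation gives
$$(b-L+1)\bar S_J=LS_{(J,J+b]}-L^{3/2}H_J.$$
Up to the incomplete block, $\mathbb E_s\mathbb P^*=(K/n)\bar S_J$. Therefore, uniformly over $\mathcal F$ and $J$,
$$\hat{\mathbb G}_{n,b,L}=\tilde{\mathbb G}_{n,b,L}-\sqrt\tau\,H_J+\kappa_n\sqrt\tau\,L^{-1/2}\bar S_J+o(1),\tag{5.12}$$
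where $\kappa_n=bK/n-(b-L+1)/L$ satisfies $|\kappa_n|\le2$.

We have $\mathbb E_*\|L^{-1/2}\bar S_J\|_{\mathcal F}\le\mathbb E_*\xi_U=O(1)$ and $\|H_J\|_{\mathcal F}\le\xi_J+\xi_{J+b-L}$. If $b\le n/2$, then $J$ takes each value with probability at most $2/n$, so $\mathbb E_*\|H_J\|_{\mathcal F}=O(1)$. If $b>n/2$, then $\sqrt\tau\|H_J\|_{\mathcal F}\le4\sqrt{L/n}\max_u\xi_u=o(1)$. Thus $\tau\to0$ implies $\mathbb E_*\|\hat{\mathbb G}_{n,b,L}-\tilde{\mathbb G}_{n,b,L}\|_{\mathcal F}\to0$. $\square$

### 5.2 Proof of Theorem 3.2

Passing to subsequences, we may assume that $\tau_n\to\tau\in[0,\infty]$. The case $\tau=0$ is Theorem 3.1(c). Otherwise $b/n=L/(b\tau_n)\to0$.

Let $g$ and $\phi$ be as above. By (T4), each of the two sums in $H_0(g)$ converges in law to $\sigma\int_0^1W_t\,dt$, which has variance $\sigma^2/3$. The two sums are asymptotically independent, because $\beta(b-2L)\to0$. Hence $H_0(g)$ converges in law to $\mathcal N(0,2\sigma^2/3)$.

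The variable $\phi(H_J(g))$ depends on a stretch of length $b$, and $\sum_k\beta(k)<\infty$. So its average over $J$ has variance $O(b/n)$. Along a further subsequence, almost surely, (5.9)–(5.11) hold and the law of $H_J(g)$ over $J$ tends to $\mathcal N(0,2\sigma^2/3)$ for every $g$.

Fix such a realization and consider (5.12). By (5.11), $L^{-1/2}\bar S_J(g)\to0$ in probability over $J$. Given $J$, the variable $H_J(g)$ is constant, and the law of $\tilde{\mathbb G}_{n,b,L}(g)$ approaches $\mathcal N(0,\sigma^2)$. These two terms are therefore asymptotically independent. It follows that $(1+2\tau_n/3)^{-1/2}\hat{\mathbb G}_{n,b,L}(g)$ tends in law to $\mathcal N(0,\sigma^2)$, also when $\tau=\infty$.

Equicontinuity follows from (5.10), because
$$\mathbb E_*\|H_J\|_{\mathcal D(\delta)}+\mathbb E_*\|L^{-1/2}\bar S_J\|_{\mathcal D(\delta)}\le\frac Cn\sum_u\chi_u(\delta).$$
This proves the first assertion. The second follows by considering an $f$ with $\sigma(f)>0$. $\square$

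### 5.3 Proof of Theorem 3.3

Write $\tilde{\mathbb G}=\sum_{t\le n}w_tX_t$, where the vector $w$ depends only on $J$ and the $s_k$.

**Proof of (a).** If $d_n\to0$ in probability, then $\tilde{\mathbb G}$ converges unconditionally to $\mathbb G$. Hence $\liminf\mathbb E\tilde{\mathbb G}^2\ge\operatorname{Var}\mathbb G$.

Let $X_t=Z_t$. The conditional mean of a full block sum is a combination of $b$ observations with total weight $L$, so its variance is at least $L^2/b$. Thus $\mathbb E\tilde{\mathbb G}^2\le1-L/(2b)$, which forces $L/b\to0$.

Let $X_t=Z_t+Z_{t-1}$. A block sum of length $l$ has variance $4l-2$. Thus $\mathbb E\tilde{\mathbb G}^2\le4-2/L$, while $\operatorname{Var}\mathbb G=4$. This forces $L\to\infty$.

**Proof of (b).** Given $w$, the law of $\tilde{\mathbb G}$ is $\mathcal N(0,|w|^2)$. So Theorem 3.1(a) implies that $|w|\to1$ in probability.

Shift the data by $h_t=\varepsilon L^{-1/2}(-1)^{\lceil t/L\rceil}$, with $\varepsilon>0$ so small that $|h|^2=\varepsilon^2n/L\le\frac12\log\log n$ eventually. As a function of the starting point, the block sum of $h$ divided by $\sqrt L$ is a triangular wave of amplitude $\varepsilon$ and period $2L$. Since $L\to\infty$ and $b/L\to\infty$, Lindeberg's theorem shows that $\sum_tw_th_t$ tends in law to $\mathcal N(0,\varepsilon^2/3)$.

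Under the shifted law $\mathbb P_h$, the unconditional limit of $\tilde{\mathbb G}$ is therefore $\mathcal N(0,1+\varepsilon^2/3)$. Since $d_n\le2$, there is $\eta>0$ with $\mathbb P_h(d_n>\eta)\ge\eta$ eventually. By Cauchy–Schwarz,
$$\mathbb P(d_n>\eta)\ge\eta^2e^{-|h|^2}\ge\eta^2(\log n)^{-1/2}.$$

Let $n_k=2^{k^2}$. Define $d_k'$ like $d_{n_k}$, but with the first $n_{k-1}$ observations replaced by fresh independent copies. The $d_k'$ are independent and $\sum_k\mathbb P(d_k'>\eta)=\infty$. So $d_k'>\eta$ infinitely often, almost surely. Finally, $\mathbb Ew_t^2\le4/b$, whence
$$\mathbb E(d_k'-d_{n_k})^2\le8n_{k-1}/b_{n_k}\le C4^{-k}\log k.$$
Thus $d_k'-d_{n_k}\to0$ almost surely, and $\limsup d_n\ge\eta$.

**Proof of (c).** Lubotzky, Phillips and Sarnak (1988) construct 6-regular graphs of arbitrarily large girth on which simple random walk has all nontrivial eigenvalues at most $\sqrt5/3$ in modulus. Let $G_j$ be such a graph with girth above $10\cdot8^j$, and let $Y^{(j)}$ be a stationary walk on it. Let the $M_t$ be i.i.d. with $\mathbb P(M_t=j)=2^{-j}$, $j\ge1$. Take all these sequences independent, and put $X_t=(M_t,Y_t^{(M_t)})$.

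The maximal correlation of a function of independent sequences is at most the supremum of their maximal correlations [Bradley (2005), Theorem 5.2]. So the strong mixing coefficients of $X$ are at most $(\sqrt5/3)^k$.

Consider the sets $\{j\}\times B$, where $B$ is a ball of radius $8^j$ in $G_j$. Three shattered points would lie in one ball, and by the girth bound all balls meeting them would lie in a tree. In a tree, a ball that contains the two points farthest from the median of the three also contains the third. So no three points are shattered.

Each ball contains at most half of the vertices of $G_j$. For $n=8^j$, the ball centered at $Y_1^{(j)}$ contains $Y_1^{(j)},\dots,Y_n^{(j)}$. Hence
$$\sup_{\mathcal F}|\mathbb G_n|\ge\sqrt n\Big(\frac1n\sum_{t\le n}1\{M_t=j\}-2^{-j-1}\Big)=2^{j/2-1}+O_P(1).\qquad\square$$
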